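# APPROXIMATION OF CONVEX DISCRETE INCLUSIONS BY DIFFERENTIAL INCLUSIONS WITH A PRESCRIBED NUMBER OF STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control problem with undivided endpoint conditions depends on the dynamics only through the set of pairs of initial and terminal points. For one step of a convex discrete inclusion in $\mathbb R^n$, this set can be any convex body $K\subset\mathbb R^{2n}$. We ask within what homothety ratio $K$ is reproduced by a convex differential inclusion with $2n-k$ states and affine outputs. For $1\le k\le(1-\delta)n$, the ratio $C_\delta\sqrt k$ is attainable for every $K$, while some regular simplices require at least $ck^3n^{-5/2}$. For fixed $\delta>0$, the worst-case ratio therefore has exact order $\sqrt n$ when the number of states lies between $(1+\delta)n$ and $(2-\delta)n$. The lower estimate rests on a necessary and sufficient condition, in terms of monotone paths of low-rank matrices, for an endpoint set to fit between two nested polytopes. As an application, the least number of states is found for a class of simplices, and computing it is shown to be NP-hard.

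**Keywords:** Differential inclusion, discrete inclusion, undivided endpoint conditions, state constraints, duality, polyhedral, approximation.

**AMS Subject Classification:** 34A60, 49N15, 52A27, 93B15.

## 1. Introduction

Our starting point is the Mayer problem

$$\text{minimize } f(\pi_0z(0),\pi_1z(T)),\tag{1}$$

$$\text{(PC)}\qquad z'(t)\in F(z(t),t)\ \text{ a.e.},\qquad z(t)\in D(t)\ \text{ for all } t\in[0,T],\tag{2}$$

$$(\pi_0z(0),\pi_1z(T))\in S.\tag{3}$$

The mappings $F(\cdot,t):\mathbb R^m\rightrightarrows\mathbb R^m$ have convex graphs, the sets $D(t)$ are convex, and the outputs $\pi_0,\pi_1:\mathbb R^m\to\mathbb R^n$ are affine. The cost (1) and the condition (3) are undivided, that is, they couple the two ends. The differential inclusion (DFI) enters the problem through its *endpoint set* $R\subset\mathbb R^{2n}$, formed by all pairs $(\pi_0z(0),\pi_1z(T))$ with $z$ satisfying (2).

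Mahmudov and Mastaliyeva [16] study the case $m=n$, $\pi_0=\pi_1=I$. Following the method of [15], they replace the DFI by a discrete inclusion (DSI), derive optimality conditions and a dual problem, and let the step tend to zero. For convergence of such approximations see [1, 19].

The present paper goes in the opposite direction. Take one step of a convex DSI in $\mathbb R^n$:

$$\text{(PD)}\qquad\text{minimize } f(x_0,x_1),\qquad x_1\in G(x_0),\qquad (x_0,x_1)\in S.$$

Its endpoint set $K=\operatorname{gph}G$ can be any convex body. A DFI with $2n$ states reproduces $K$ by storing both endpoints. *How much accuracy is lost if $k$ of these states are given up?*

Let $\kappa(n,m)$ be the worst case, over all $K$, of the best ratio $\kappa$ such that an endpoint set with $m$ states lies between $K$ and a translate of $\kappa K$. Our main result is that, for $0<\delta\le1/2$ and $1\le k\le(1-\delta)n$,

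$$c\,k^3n^{-5/2}\ \le\ \kappa(n,2n-k)\ \le\ 1+46\sqrt{k\,\delta^{-1}\log(32/\delta)},\tag{4}$$

where $c>0$ is an absolute constant. The two sides have the same order when $k\ge\delta n$ and $\delta$ is fixed. Thus $1.01n$ states already give the ratio $O(\sqrt n)$, and $1.99n$ states give no better order. We do not determine the exact order when $k=o(n)$ or $n-k=o(n)$.

Embedding in continuous time has been studied for single-valued maps. Moser [17] realizes monotone twist maps by variational problems. The papers [12, 21] embed maps of $\mathbb R^n$ in flows of dimension $2n$ and give obstructions in the original dimension. These results concern neither convex set-valued dynamics nor the ratio in (4).

The closest results in convexity concern lifted descriptions. Yannakakis [20] characterized polyhedral lifts by factorizations of the slack matrix. This was extended to other cones in [8] and to nested pairs in [3], and our criterion is modelled on these theorems. Litvak, Rudelson and Tomczak-Jaegermann [13] proved that projections of polytopes with polynomially many facets cannot approximate every $n$-dimensional body within a ratio of smaller order than $\sqrt{n/\log n}$. Their bound limits the number of inequalities. A DFI may use infinitely many, and only the number of variables carried at one instant is limited.

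The sections have the following content.

Section 2 gives the definitions and three known facts on Gaussian matrices.

In Section 3, linear programming duality is applied to trajectories sampled on a grid.

In Section 4, a limit procedure yields a necessary condition for an endpoint set to fit between two polytopes.

Section 5 shows that this condition is sufficient.

Section 6 constructs the DFIs giving the upper estimate in (4).

Section 7 proves the lower estimate.

Section 8 treats exact realization of simplices and its complexity.

## 2. Definitions and auxiliary facts

Points of $\mathbb R^{2n}$ are written $\theta=(x,y)$. A convex body is a compact convex set with nonempty interior. The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$. Inequalities between matrices are entrywise.

**Definition 2.1.** *A system of dimension $m$ is a quadruple $(F,D,\pi_0,\pi_1)$ as in Section 1. A feasible trajectory is an absolutely continuous solution of (2).*

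No closedness, measurability or constraint qualification is assumed. Convex combinations of feasible trajectories are feasible. If two feasible trajectories meet at some time, their concatenation at that time is also feasible.

**Definition 2.2.** *For a convex body $K\subset\mathbb R^{2n}$, let $\kappa(K,m)$ be the infimum of the numbers $\kappa\ge1$ such that*

$$K\subset R\subset\kappa K+v$$

*for some vector $v$ and the endpoint set $R$ of some system of dimension $m$. Put $\kappa(n,m)=\sup_K\kappa(K,m)$. The least $m$ for which $R=K$ is possible is denoted by $m(K)$.*

These quantities are unchanged by separate invertible affine changes of $x$ and $y$. The system $z'=0$, $z\in K$ shows that $m(K)\le2n$.

**Remark 2.1.** If $0\in\operatorname{int}K$, the inclusions $K\subset R\subset\kappa K$ imply that, for $S=\mathbb R^{2n}$ and every linear cost, the values of (PC) and (PD) differ by a factor of at most $\kappa$. For $m>n$ one may also require both outputs to be the projection onto the first $n$ coordinates. Indeed, $\pi_0$ and $\pi_1$ are onto. Complete them to affine automorphisms of $\mathbb R^m$ with positive determinants, and change variables along a smooth path of automorphisms joining the two.

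Let $P\subset Q$ be polytopes given by

$$P=\operatorname{conv}\{(x_i,y_i):i=1,\dots,p\},\qquad Q=\{(x,y):\alpha_a(x)\ge\beta_a(y),\ a=1,\dots,l\},$$

with affine $\alpha_a,\beta_a$. Define $l\times p$ matrices by

$$A_{ai}=\alpha_a(x_i),\qquad B_{ai}=\beta_a(y_i).$$

Then $A\ge B$. Put $H=\{\mu\in\mathbb R^p:\sum_i\mu_i=0\}$. The *affine rank* of an $l\times p$ matrix $Z$ is $\operatorname{ar}Z=\dim Z(H)$. It is lower semicontinuous in $Z$.

**Definition 2.3.** *An $m$-path for $(P,Q)$ is a continuous map $Z:[0,T]\to\mathbb R^{l\times p}$ with nonincreasing entries such that $Z(0)=A$, $Z(T)=B$ and $\operatorname{ar}Z(t)\le m$ for all $t$.*

Below, a Gaussian vector or matrix has independent standard normal entries.

**(G1)** (Gordon [7].) Let $\Omega$ be a nonempty closed subset of the unit sphere in $\mathbb R^d$. For a Gaussian $j\times d$ matrix $\Gamma$ and a Gaussian vector $g\in\mathbb R^d$,

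$$\mathbb E\min_{\zeta\in\Omega}|\Gamma\zeta|\ \ge\ \frac{j}{\sqrt{j+1}}-\mathbb E\max_{\zeta\in\Omega}\langle g,\zeta\rangle.$$

**(G2)** (Szarek [18].) There are absolute constants $c_0,C_0>0$ such that, for $1\le q\le n/2$, the $q$-th smallest singular value of a Gaussian $n\times n$ matrix is at least $c_0q/\sqrt n$ with probability at least $1-C_0e^{-c_0q^2}$.

**(G3)** (See [5, Theorem II.13].) The operator norm of a Gaussian $2n\times n$ matrix is at most $4\sqrt n$ with probability at least $1-e^{-n/2}$.

## 3. Duality for sampled trajectories

Suppose that a system of dimension $m$ satisfies $P\subset R\subset Q$. Choose feasible trajectories $z_1,\dots,z_p$ with $\pi_0z_i(0)=x_i$ and $\pi_1z_i(T)=y_i$. Put

$$E_t=\{(g(z_1(t)),\dots,g(z_p(t))):\ g:\mathbb R^m\to\mathbb R\text{ is affine}\}.$$

This subspace of $\mathbb R^p$ contains the constant vectors. A matrix whose rows lie in $E_t$ has affine rank at most $m$. The rows of $A$ lie in $E_0$, and those of $B$ lie in $E_T$.

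**Proposition 3.1.** *For every grid $0=t_0<\dots<t_N=T$ there are matrices $A=Z_0\ge Z_1\ge\dots\ge Z_N=B$ such that the rows of $Z_r$ lie in $E_{t_r}$.*

*Proof.* The rows can be treated separately. Let $e^0$ and $e^N$ be the $a$-th rows of $A$ and $B$. We need $e^r\in E_{t_r}$, $0<r<N$, with $e^0\ge e^1\ge\dots\ge e^N$.

If this linear system has no solution, Farkas' lemma gives nonnegative vectors $\mu^1,\dots,\mu^N\in\mathbb R^p$ such that

$$\mu^{r+1}-\mu^r\perp E_{t_r}\quad(0<r<N),\qquad\langle\mu^1,e^0\rangle<\langle\mu^N,e^N\rangle.\tag{5}$$

Since $E_{t_r}$ contains the constants, all $\mu^r$ have the same sum. This sum is positive by the strict inequality, so we may take the $\mu^r$ to be probability vectors.

The trajectories $\zeta^r=\sum_i\mu^r_iz_i$ are feasible, and (5) gives $\zeta^r(t_r)=\zeta^{r+1}(t_r)$. Hence the arc $\zeta$ equal to $\zeta^r$ on $[t_{r-1},t_r]$ is feasible. The inequality in (5) now reads $\alpha_a(\pi_0\zeta(0))<\beta_a(\pi_1\zeta(T))$, contrary to $R\subset Q$. □

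The rows of $Z_r$ play the role of the adjoint variables in [15, 16]. They are values of affine functions of the state, and they do not increase along the chosen trajectories.

## 4. Necessary condition for a continuous system

**Theorem 4.1.** *If a system of dimension $m$ satisfies $P\subset R\subset Q$, then $(P,Q)$ has an $m$-path.*

*Proof.* For $0<t<T$, let $\mathcal C_t$ be the compact set of matrices between $B$ and $A$ with rows in $E_t$. Put $\mathcal C_0=\{A\}$ and $\mathcal C_T=\{B\}$. The conditions $W(s)\ge W(t)$, $s<t$, define closed subsets of $\prod_t\mathcal C_t$. By Proposition 3.1, any finitely many of them can be satisfied together. Tychonoff's theorem therefore gives a nonincreasing function $W$ with $W(t)\in\mathcal C_t$ for all $t$.

It remains to fill the jumps of $W$ without increasing the rank. Fix $t<T$ and write $W(t)_{ai}=g_a(z_i(t))$ with affine $g_a$. For $s>t$ put $W^s_{ai}=g_a(z_i(s))$. Both $W^s$ and $W(s)$ have rows in $E_s$, so

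$$\operatorname{ar}\big((1-\tau)W^s+\tau W(s)\big)\le m,\qquad0\le\tau\le1.$$

As $s\downarrow t$, continuity of the $z_i$ gives $W^s\to W(t)$. Thus every matrix on the segment $[W(t),W(t+)]$ has affine rank at most $m$. The same argument applies to $[W(t-),W(t)]$ for $t>0$.

The union $\mathcal Z$ of all these segments is totally ordered. Let $\phi(Z)$ be the sum of the entries of $Z$. On $\mathcal Z$, the function $\phi$ takes every value in $[\phi(B),\phi(A)]$, and

$$|Z-\tilde Z|\le\sum_{a,i}|Z_{ai}-\tilde Z_{ai}|=|\phi(Z)-\phi(\tilde Z)|.\tag{6}$$

Parametrizing $\mathcal Z$ so that $\phi$ is affine in $t$ gives an $m$-path. □

## 5. Sufficient condition for a continuous system

A path of matrices of varying rank need not have two regular factors. We need only one, and obtain it by the orthogonal matching used for the Bures–Wasserstein distance [2].

**Proposition 5.1.** *Let $M:[0,T]\to\mathbb R^{l\times p}$ be Lipschitz, with $\operatorname{rank}M(t)\le m$. There is a Lipschitz map $V:[0,T]\to\mathbb R^{m\times p}$ such that $V(t)^\top V(t)=M(t)^\top M(t)$ for all $t$.*

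*Proof.* Take a uniform grid and put $M_r=M(t_r)$. By the singular value decomposition, $M_r=U_rV_r$, where $U_r$ is an $l\times m$ contraction and $V_r^\top V_r=M_r^\top M_r$. We have

$$\langle M_r,M_{r+1}\rangle=\langle V_r,U_r^\top U_{r+1}V_{r+1}\rangle.$$

A linear function on the $m\times m$ contractions attains its maximum at an orthogonal matrix. Hence some orthogonal $O$ satisfies $\langle V_r,OV_{r+1}\rangle\ge\langle M_r,M_{r+1}\rangle$. Replace $(U_{r+1},V_{r+1})$ by $(U_{r+1}O^\top,OV_{r+1})$, successively in $r$. Since $|V_r|=|M_r|$, we obtain

$$|V_{r+1}-V_r|\le|M_{r+1}-M_r|.$$

The piecewise linear interpolants of the $V_r$ are uniformly bounded and uniformly Lipschitz. A uniform limit along a sequence of grids with step tending to zero is the required $V$. □

**Theorem 5.1.** *A system of dimension $m$ with $P\subset R\subset Q$ exists if and only if $(P,Q)$ has an $m$-path. The system can then be chosen so that the sets $D(t)$ and $\operatorname{gph}F(\cdot,t)$ are uniformly bounded polytopes with at most $p$ vertices.*

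*Proof.* Necessity is Theorem 4.1. Conversely, let $Z$ be an $m$-path. By (6), we may reparametrize it to be Lipschitz. Apply Proposition 5.1 to $Z(t)\Pi$, where $\Pi$ is the orthogonal projection onto $H$. This gives a Lipschitz $V$ with

$$|V(t)\mu|=|Z(t)\mu|,\qquad\mu\in H.\tag{7}$$

Let $z_i(t)$ be the columns of $V(t)$, and define

$$D(t)=\operatorname{conv}\{z_i(t)\}_{i=1}^p,\qquad\operatorname{gph}F(\cdot,t)=\operatorname{conv}\{(z_i(t),z_i'(t))\}_{i=1}^p.$$

On the null set where a derivative does not exist, replace it by zero.

Suppose that $\mu\in H$ and $V(0)\mu=0$. Then $A\mu=0$, so the linear parts of all $\alpha_a$ vanish at $\sum_i\mu_ix_i$. Since $Q$ is bounded and nonempty, $\sum_i\mu_ix_i=0$. Consequently there is an affine $\pi_0$ with $\pi_0z_i(0)=x_i$. In the same way there is an affine $\pi_1$ with $\pi_1z_i(T)=y_i$. The $z_i$ are feasible, and hence $P\subset R$.

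Now let $z$ be any feasible trajectory. It is Lipschitz, because the velocities are bounded. Put $\omega(t)=Z(t)\mu$, where $\mu$ is a probability vector with $z(t)=V(t)\mu$. By (7), this does not depend on the choice of $\mu$. Moreover, for every probability vector $\mu$ and every $s$,

$$|\omega(s)-Z(s)\mu|=|z(s)-V(s)\mu|.\tag{8}$$

Taking $\mu$ to represent $z(t)$ shows that

$$|\omega(s)-\omega(t)|\le|z(s)-z(t)|+|V(s)-V(t)|+|Z(s)-Z(t)|.$$

Thus $\omega$ is Lipschitz.

For almost every $t$ we can choose $\mu$ with $z(t)=V(t)\mu$ and $z'(t)=V'(t)\mu$. For this $\mu$, the right side of (8) is $o(|s-t|)$. Therefore $\omega'(t)=Z'(t)\mu\le0$ almost everywhere, and

$$\alpha_a(\pi_0z(0))=\omega_a(0)\ge\omega_a(T)=\beta_a(\pi_1z(T))$$

for every $a$. This proves $R\subset Q$. □

In particular, if a polytope is the endpoint set of some system, then it is the endpoint set of a bounded polyhedral system of the same dimension.

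## 6. The upper estimate

We will store a linear image of the endpoint pair in constant states. This confines the pair to a fibre of $K$, and small fibres can be approximated with few further states. The first step is John's argument [9], applied to ellipsoids parallel to a given subspace.

**Proposition 6.1.** *Let $K\subset\mathbb R^{2n}$ be a polytope with nonempty interior, and let $\mathcal L$ be a subspace of dimension $d\ge1$. There is a Euclidean norm $\|\cdot\|$ on $\mathcal L$ whose unit ball $\mathcal E$ has a translate in $K$, together with unit vectors $u_i\in\mathcal L$ and numbers $c_i>0$, such that*

$$\sum_ic_i\,u_i\otimes u_i=I,\qquad\sum_ic_i|\langle u_i,\zeta\rangle|\le2d\quad\text{for }\zeta\in(K-K)\cap\mathcal L.\tag{9}$$

*Proof.* Among the centred ellipsoids in $\mathcal L$ having a translate in $K$, choose $\mathcal E$ of greatest volume. Translate $K$ so that $\mathcal E\subset K$, and use the inner product defined by $\mathcal E$. Write $K=\{\theta:\ell_i(\theta)\le\gamma_i\}$ with linear $\ell_i$, and let $a_i\in\mathcal L$ represent $\ell_i|_{\mathcal L}$.

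The pair $(v,M)=(0,I)$ maximizes $\log\det M$ over $v\in\mathbb R^{2n}$ and positive definite operators $M$ on $\mathcal L$, subject to

$$\ell_i(v)+\|Ma_i\|\le\gamma_i\quad\text{for all }i.$$

This convex problem satisfies Slater's condition. Thus there are multipliers $\nu_i\ge0$, vanishing unless $\|a_i\|=\gamma_i$, with

$$\sum_i\nu_i\ell_i=0,\qquad\sum_{a_i\ne0}\nu_i\frac{a_i\otimes a_i}{\|a_i\|}=I.$$

Taking traces gives $\sum_i\nu_i\gamma_i=d$. For $\theta\in K$, the nonnegative numbers $\nu_i(\gamma_i-\ell_i(\theta))$ therefore sum to $d$. It follows that $\sum_i\nu_i|\ell_i(\zeta)|\le2d$ on $K-K$. Take $c_i=\nu_i\|a_i\|$ and $u_i=a_i/\|a_i\|$ for the indices with $\nu_ia_i\ne0$. □

The next estimate is of Garnaev–Gluskin type [6]. For related results on nonsymmetric bodies see [14].

**Proposition 6.2.** *In the setting of Proposition 6.1, for $1\le j\le d$ there is a linear map $\Gamma:\mathcal L\to\mathbb R^j$ such that*

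$$\|\zeta\|\le\varrho:=8d\sqrt{\frac{2\log(16d/j)}{j}}\qquad\text{for }\zeta\in(K-K)\cap\ker\Gamma.$$

*Proof.* Put $\tau=\sqrt{2\log(16d/j)}$, $s=\sqrt j/(4\tau)$, and

$$\Omega=\Big\{\zeta\in\mathcal L:\ \|\zeta\|=1,\ \sum_ic_i|\langle u_i,\zeta\rangle|\le s\Big\}.$$

By (9), and since $\varrho=2d/s$, it suffices to find $\Gamma$ whose kernel misses $\Omega$. We may assume that $\Omega\ne\varnothing$.

Let $g$ be a Gaussian vector in $\mathcal L$. The numbers $g_i=\langle g,u_i\rangle$ are standard normal. For $\zeta\in\Omega$, the first identity in (9) and the Cauchy–Schwarz inequality give

$$\langle g,\zeta\rangle=\sum_ic_ig_i\langle u_i,\zeta\rangle\le\tau s+\Big(\sum_ic_i(|g_i|-\tau)_+^2\Big)^{1/2}.$$

We have $\sum_ic_i=d$. Shifting the normal density by $\tau$ shows that $\mathbb E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}$. Hence

$$\mathbb E\max_{\zeta\in\Omega}\langle g,\zeta\rangle\le\tau s+\sqrt d\,e^{-\tau^2/4}=\frac{\sqrt j}2<\frac j{\sqrt{j+1}}.$$

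By (G1), some $\Gamma$ satisfies $\min_{\zeta\in\Omega}|\Gamma\zeta|>0$. □

**Theorem 6.1.** *For integers $1\le j\le h\le n$,*

$$\kappa(n,2n-h+j)\le1+32h\sqrt{\frac{\log(32h/j)}{j}}.$$

*Proof.* Every convex body is approximated by polytopes with ratio arbitrarily close to one. We may therefore assume that $K$ is a polytope.

Write $x=(\bar x,\tilde x)$ and $y=(\bar y,\tilde y)$ with $\bar x,\bar y\in\mathbb R^h$. Apply Propositions 6.1 and 6.2 to $\mathcal L=\{\tilde x=\tilde y=0\}$, so that $d=2h$. Translate $K$ so that $\mathcal E\subset K$.

Change $\bar x$ and $\bar y$ separately, first to make the two diagonal blocks of the form $\|\cdot\|^2$ equal to the identity, and then to put the off-diagonal block in singular value form. For some $0\le\sigma_a<1$ we obtain

$$\|(\bar x,\bar y)\|^2=\sum_{a=1}^h(\bar x_a^2+\bar y_a^2-2\sigma_a\bar x_a\bar y_a)=q_1(\bar x)+q_1(\bar y)+q_2(\bar y-\bar x),\tag{10}$$

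where $q_1(w)=\sum_a(1-\sigma_a)w_a^2$ and $q_2(w)=\sum_a\sigma_aw_a^2$.

Put $\Phi(\theta)=(\tilde x,\tilde y,\Gamma(\bar x,\bar y))$ and $K_u=\{\theta\in K:\Phi(\theta)=u\}$. Any two points of $K_u$ differ by a vector of $\mathcal L$ of norm at most $\varrho$.

Consider the system with state $(w,u)\in\mathbb R^h\times\mathbb R^{2n-2h+j}$ given by

$$w'\in\{(\bar y-\bar x)/T:\ \theta\in K_u\},\qquad u'=0,$$

$$D(0)=\{(\bar x,\Phi(\theta)):\theta\in K\},\qquad D(T)=\{(\bar y,\Phi(\theta)):\theta\in K\},$$

with no state constraint for $0<t<T$. The outputs are $(w,\tilde x)$ and $(w,\tilde y)$, where $\tilde x$ and $\tilde y$ are read from $u$. The graph of the right side is a linear image of $\mathbb R^h\times K$, so it is convex. The dimension is $2n-h+j$. Straight-line trajectories show that $K\subset R$.

Let $\theta\in R$ come from a trajectory with constant component $u$. There are points $\theta^1,\theta^2,\theta^3\in K_u$ with

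$$\bar x=\bar x^1,\qquad\bar y=\bar y^2,\qquad\bar y-\bar x=\bar y^3-\bar x^3.$$

The first two come from $D(0)$ and $D(T)$. The third exists because the mean of $w'$ lies in the compact convex velocity set. Now $\theta-\theta^3\in\mathcal L$, and (10) gives

$$\|\theta-\theta^3\|^2=q_1(\bar x^1-\bar x^3)+q_1(\bar y^2-\bar y^3)\le\|\theta^1-\theta^3\|^2+\|\theta^2-\theta^3\|^2\le2\varrho^2.$$

Thus $R\subset K+\sqrt2\varrho\,\mathcal E\subset(1+\sqrt2\varrho)K$. Substituting $d=2h$ completes the proof. □

## 7. The lower estimate

Let $\Delta\subset\mathbb R^{2n}$ be a simplex with vertices $(x_i,y_i)$, $i=0,\dots,2n$. Write its barycentric coordinates as $s_a(x,y)=\alpha_a(x)-\beta_a(y)$. From now on, $A$ and $B$ are the matrices of the pair $(\Delta,\Delta)$. Then $A-B=I$.

The space $H\subset\mathbb R^{2n+1}$ is the direct sum of the $n$-dimensional subspaces

$$X=\Big\{\mu\in H:\sum_i\mu_iy_i=0\Big\},\qquad Y=\Big\{\mu\in H:\sum_i\mu_ix_i=0\Big\}.$$

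We call $\Delta$ *orthogonal* if $X\perp Y$. Every regular simplex is orthogonal, since $\mu\mapsto\sum_i\mu_i(x_i,y_i)$ is then a similarity on $H$.

**Proposition 7.1.** *Let $\Delta$ be orthogonal and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{2n})$. For $\xi\in X$ and $\eta\in Y$,*

$$(A-\Lambda)(\xi+\eta)=(I-\Lambda)\xi-\Lambda\eta,\tag{11}$$

$$\langle(A-\Lambda)(\xi+\eta),\xi-\eta\rangle=\sum_i\big((1-\lambda_i)\xi_i^2+\lambda_i\eta_i^2\big).\tag{12}$$

*Proof.* By the definitions, $A\eta=0$ and $B\xi=0$. Hence $A\xi=\xi$, which gives (11). In the inner product with $\xi-\eta$, the mixed terms sum to $-\langle\xi,\eta\rangle=0$. □

For a set of indices $J$, let $\mu_J$ be the restriction of $\mu$ to $J$.

**Proposition 7.2.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. For every integer $q$ with $C_1\sqrt n\le q\le n/2$, there is a regular simplex such that each set $J$ of $n+1$ indices admits subspaces $X^J\subset X$ and $Y^J\subset Y$ of codimension at most $q$ with*

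$$|\mu_J|\ge\frac{c_1q}{n}|\mu|,\qquad\mu\in X^J\cup Y^J.\tag{13}$$

*Proof.* Let $X$ be a uniformly distributed $n$-dimensional subspace of $H$, and let $Y$ be its orthogonal complement in $H$. Identify each isometrically with $\mathbb R^n$. The projections of the coordinate vectors of $\mathbb R^{2n+1}$ onto $X$ and $Y$ then define the vertices $(x_i,y_i)$ of a regular simplex with these subspaces.

We may realize $X$ as the image of a Gaussian operator $\Gamma:\mathbb R^n\to H$. Let $\Pi_J$ be the orthogonal projection onto the $n$-dimensional space of vectors in $H$ supported in $J$. Then $|\mu_J|\ge|\Pi_J\mu|$, and $\Pi_J\Gamma$ is a Gaussian $n\times n$ matrix in orthonormal bases.

On the events in (G2) and (G3), there is a subspace of $\mathbb R^n$ of codimension at most $q$ on which

$$|\Pi_J\Gamma v|\ge\frac{c_0q}{\sqrt n}|v|\ge\frac{c_0q}{4n}|\Gamma v|.$$

Its image under $\Gamma$ is $X^J$, with $c_1=c_0/4$. The space $Y$ has the same distribution as $X$. The probability of failure for some $J$, in either space, is at most

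$$2e^{-n/2}+2^{2n+2}C_0e^{-c_0q^2}.$$

Since $q^2\ge C_1^2n$ and $n\ge4C_1^2$, this is less than one when $C_1$ is large enough. □

**Theorem 7.1.** *There is an absolute constant $c>0$ such that, for all $1\le k\le n$, some regular simplex $\Delta\subset\mathbb R^{2n}$ satisfies*

$$\kappa(\Delta,2n-k)\ge c\,k^3n^{-5/2}.$$

*Proof.* Put $q=\lfloor k/4\rfloor$. If $q<C_1\sqrt n$, then $k^3n^{-5/2}$ is bounded by an absolute constant, and the assertion follows from $\kappa\ge1$. Otherwise $q\ge k/8$, and we take $\Delta$ from Proposition 7.2. Put $\varepsilon=c_1q/n$.

Suppose that a system of dimension $2n-k$ satisfies $\Delta\subset R\subset Q$, where $Q=\kappa\Delta+v$. Then

$$Q=\{\theta:s_a(\theta)\ge-b_a\text{ for all }a\},\qquad b_a\ge0,\qquad\sum_ab_a=\kappa-1.$$

Let $\mathbf 1$ be the vector of ones. Theorem 4.1 gives a continuous nonincreasing path $Z(t)$ from $A+b\mathbf 1^\top$ to $A-I$, with affine rank at most $2n-k$. Define

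$$\lambda_a(t)=\max\{0,A_{aa}-Z_{aa}(t)\}\in[0,1].$$

Each $\lambda_a$ moves continuously from $0$ to $1$, and

$$Z(t)=A-\Lambda(t)+E(t),\qquad0\le E_{ai}(t)\le b_a.\tag{14}$$

The median of the $2n+1$ numbers $\lambda_a(t)$ is continuous in $t$. Fix a time at which it equals $1/2$, and omit $t$ from the notation. There are sets $J_0,J_1$, each with $n+1$ elements, such that $\lambda_a\le1/2$ on $J_0$ and $\lambda_a\ge1/2$ on $J_1$. The space

$$\mathcal N=\ker Z\cap(X^{J_0}\oplus Y^{J_1})$$

has dimension at least $(2n-2q)-(2n-k)\ge k/2$.

For $\mu=\xi+\eta\in H$, put $\Theta\mu=\xi-\eta$. This is an isometry of $H$. If $\mu\in\mathcal N$ is a unit vector, then (12), (13) and (14) give

$$-\langle E\mu,\Theta\mu\rangle=\langle(A-\Lambda)\mu,\Theta\mu\rangle\ge\tfrac12\big(|\xi_{J_0}|^2+|\eta_{J_1}|^2\big)\ge\tfrac12\varepsilon^2.$$

Sum this inequality over an orthonormal basis $(\mu^r)$ of $\mathcal N$, and denote the rows of $E$ by $E_a$. The vectors $\Theta\mu^r$ are also orthonormal. The Cauchy–Schwarz and Bessel inequalities therefore yield

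$$\frac{k\varepsilon^2}4\le\sum_a\Big|\sum_r\langle E_a,\mu^r\rangle(\Theta\mu^r)_a\Big|\le\sum_a|E_a|\le\sqrt{2n+1}\,(\kappa-1).$$

Since $\varepsilon\ge c_1k/(8n)$, the theorem follows. □

**Theorem 7.2.** *The estimates (4) hold for $0<\delta\le1/2$ and all integers $1\le k\le(1-\delta)n$. In particular, for $(1+\delta)n\le m\le(2-\delta)n$,*

$$c\,\delta^3\sqrt n\ \le\ \kappa(n,m)\ \le\ 1+46\sqrt{n\,\delta^{-1}\log(32/\delta)}.$$

*Proof.* The lower estimate is Theorem 7.1. For the upper estimate, apply Theorem 6.1 with $h=\min\{n,2k\}$ and $j=h-k$. Then $j\ge\delta h$ and $h\le2k$, while $32\sqrt2<46$. □

**Remark 7.1.** By Theorem 7.1, a ratio bounded independently of $n$ can be guaranteed for all convex bodies only with $2n-O(n^{5/6})$ states. The proof uses only that the feasible trajectories are continuous, form a convex set, and can be concatenated. The lower estimate therefore holds for every family of arcs with these three properties.

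## 8. Exact realization in some polyhedral problems

### 8.1. Orthogonal simplices

Given an ordering of the vertices, let $X_{<a}$ consist of the vectors of $X$ supported on the indices preceding $a$. Let $Y_{>a}$ consist of the vectors of $Y$ supported on the indices following $a$.

**Theorem 8.1.** *For an orthogonal simplex,*

$$m(\Delta)=2n-\max_{\text{orderings}}\ \min_a\ \big(\dim X_{<a}+\dim Y_{>a}\big).\tag{15}$$

*In particular, $m(\Delta)<2n$ if and only if some nonzero $\xi\in X$ and $\eta\in Y$ have disjoint supports.*

*Proof.* Apply Theorem 5.1 with $P=Q=\Delta$. Every matrix between $B$ and $A$ has the form $A-\Lambda$, with $\Lambda$ diagonal and $0\le\lambda_i\le1$. By (11) and (12), its kernel in $H$ consists exactly of the sums $\xi+\eta$ with $\xi$ supported in $\{i:\lambda_i=1\}$ and $\eta$ supported in $\{i:\lambda_i=0\}$.

Given an ordering, raise the $\lambda_i$ from $0$ to $1$ one at a time. While $\lambda_a$ moves, the kernel contains $X_{<a}\oplus Y_{>a}$. This proves "$\le$" in (15).

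Conversely, given an $m$-path, choose times $t_a$ with $\lambda_a(t_a)=1/2$. Order the indices by these times, breaking ties arbitrarily. By monotonicity, the kernel at time $t_a$ is contained in $X_{<a}\oplus Y_{>a}$. This proves "$\ge$".

If nonzero $\xi$ and $\eta$ have disjoint supports, put the support of $\xi$ first. Every term under the minimum in (15) is then positive. Conversely, suppose that all these terms are positive for some ordering. Let $a$ be the last index with $X_{<a}=\{0\}$. Then $Y_{>a}\ne\{0\}$, so $a$ has a successor $a^+$, and $X_{<a^+}\ne\{0\}$. Nonzero vectors from these two spaces have disjoint supports. □

### 8.2. The complexity of saving one state

The following reduction uses the connection between vanishing minors and subset sums from [4, 11].

**Theorem 8.2.** *It is NP-hard to decide whether $m(\Delta)<2n$, when the input consists of $n$ and rational inequalities defining a simplex $\Delta\subset\mathbb R^{2n}$.*

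*Proof.* Let $n\ge2$, and let $t_1,\dots,t_{2n}$ be distinct integers. Form the $2n\times n$ matrix $W$ with rows $(1,t_i,\dots,t_i^{n-2},t_i^n)$. It has rank $n$. Let the columns of $U$ be a rational basis of $\ker W^\top$, and put

$$\Delta=\{(x,y):\ Ux+Wy\ge0,\ \ \mathbf 1^\top(Ux+Wy)\le1\}.$$

Since $\mathbf 1$ is a column of $W$, we have $\mathbf 1^\top U=0$. Hence

$$X=\{(0,Ux):x\in\mathbb R^n\},\qquad Y=\{(-\mathbf 1^\top Wy,Wy):y\in\mathbb R^n\},$$

and $\Delta$ is orthogonal.

If all $n\times n$ minors of $W$ are nonzero, every nonzero vector in $\operatorname{im}W$ or $\ker W^\top$ has at least $n+1$ nonzero entries. Disjoint supports are then impossible. If the minor on a set $J$ vanishes, then $\ker W^\top$ has a nonzero vector supported in $J$, and $\operatorname{im}W$ has a nonzero vector vanishing on $J$. This minor equals a Vandermonde determinant times $\sum_{i\in J}t_i$. By Theorem 8.1, $m(\Delta)<2n$ exactly when some $n$ of the $t_i$ sum to zero.

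Now let positive integers $r_1,\dots,r_n$ be an instance of the NP-complete partition problem [10]. Put $M=1+\sum_ar_a$ and take the $2n$ distinct integers

$$M\Big(n3^a-\sum_{b=1}^n3^b\Big)\pm r_a,\qquad a=1,\dots,n.$$

Suppose that $n$ of them are selected, with $\epsilon_a\in\{0,1,2\}$ taken from the $a$-th pair. Their sum is

$$Mn\sum_a(\epsilon_a-1)3^a+\sum_{\epsilon_a=1}\pm r_a.$$

It vanishes exactly when all $\epsilon_a=1$ and $\sum_a\pm r_a=0$. Thus $m(\Delta)<2n$ if and only if the partition instance has a solution. All the data are computed in polynomial time. □
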